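# Minimax Treatment Effect Estimation When Only the Optimal Balancing Function Is Smooth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a locally misspecified propensity score model, inverse probability weighting is first-order unbiased and efficient for the average treatment effect (ATE) once it balances one particular combination of the two outcome regressions. Nonparametric theory nevertheless places conditions on both regressions. We ask what can be achieved when this optimal balancing function is smooth and the regressions are otherwise arbitrary, and we determine the minimax exponent at every level of smoothness. If the propensity score and the balancing function have Hölder smoothness $s$ in dimension $d$, efficient estimation is possible for $s/d>1/4$. This is the known threshold for two smooth regressions, although here both may be nowhere continuous. Below the threshold, the minimax rate is $n^{-3s/(2s+d)+o(1)}$, the cube of the rate for estimating the propensity score. It is slower than the classical rate $n^{-4s/(4s+d)}$, and it cannot be improved even if the balancing function and the covariate distribution are known. Finally, we show that smoothness of any other linear summary of the two regressions leaves the minimax exponent where it would be with no smoothness assumption on the outcomes.

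## 1 Introduction

Consider $n$ independent and identically distributed units. Unit $i$ has covariates $X_i\in[0,1]^d$, a treatment $T_i\in\{0,1\}$ and potential outcomes $Y_i(0),Y_i(1)$, of which $Y_i=Y_i(T_i)$ is recorded. Treatment is assumed independent of the potential outcomes given $X_i$. Write
$$
\pi(x)=\mathbb P(T_i=1\mid X_i=x),\qquad \mu_z(x)=\mathbb E\{Y_i(z)\mid X_i=x\},\qquad K=\mu_0,\qquad L=\mu_1-\mu_0 .
$$
The target is the ATE, $\mu=\mathbb E\,L(X_i)$.

Covariate balancing methods fit weights under which chosen functions of the covariates have the same mean in both arms (Imai and Ratkovic, 2014; Chan et al., 2016). Fan et al. (2021, Corollaries 2.1 and 2.2) identified the function that ought to be chosen,
$$
f=(1-\pi)\mu_1+\pi\mu_0=K+(1-\pi)L. \tag{1.1}
$$
When $f$ is balanced, the weighting estimator has no first-order bias under local misspecification of a parametric propensity score model. It also attains the variance bound $V_{\rm opt}$ of Hahn (1998). No separate model for $K$ or $L$ is involved.

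The nonparametric theory asks for much more. Theorem 4.1 of Fan et al. (2021) requires the propensity score, $K$ and $L$ all to be smooth, with $s/d>3/4$ at a common smoothness $s$. Hirano et al. (2003), Newey and Robins (2018) and Han and Ding (2026) likewise impose conditions on the regression in each arm. So do the sharp results of Robins et al. (2009, 2017) and Liu et al. (2017), which give the threshold $s/d=1/4$ and the rate $n^{-4s/(4s+d)}$ below it. This leaves a question that, to our knowledge, has not been posed. *How well can the ATE be estimated if $f$ is the only feature of the outcomes that is smooth?*

We give three results. Suppose that $\pi$ and $f$ have Hölder smoothness $dr_b$ and $dr_h$, and that the covariate density is as smooth as $\pi$. First, the minimax rate is $n^{-\rho+o(1)}$, where
$$
\rho=\min\left\{\frac12,\ \frac{2(r_b+r_h)}{1+2(r_b+r_h)},\ \frac{3r_b}{1+2r_b}\right\}. \tag{1.2}
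$$
The first two terms are familiar. The third is new, and its lower bound is our main technical contribution. It rests on a prior in which components of the propensity score at many resolutions interact around a cycle of odd length (Section 2).

Second, the efficiency bound is attainable whenever $r_b>1/4$, $r_h>0$ and $r_b+r_h>1/2$. This needs no smoothness of $K$, $L$ or the covariate density (Section 3).

Third, $f$ is the only linear summary of the regressions whose smoothness helps. Assuming instead that $K$, $L$ or $\mathbb E(Y_i\mid X_i)$ is smooth does not improve the minimax exponent at all. This gives the optimality of (1.1) a meaning that does not refer to any class of estimators.

All proofs are in the supplementary material.

## 2 Limits of Estimation with a Smooth Balancing Function

Equation (1.1) can be inverted as $\mu_1=f+\pi L$ and $\mu_0=f-(1-\pi)L$. Hence, for a working score $q$ and a working balancing function $g$,
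$$
\mathbb E\left[\left(\frac{T_i}{q}-\frac{1-T_i}{1-q}\right)(Y_i-g)\,\Big|\,X_i\right]
=L+\frac{(\pi-q)(f-g)}{q(1-q)}+\frac{(\pi-q)^2L}{q(1-q)}, \tag{2.1}
$$
where all functions are evaluated at $X_i$. The last term is negligible if $\pi-q$ is of order $n^{-1/2}$, as in the analysis that led to (1.1). In a nonparametric model it is not, and its coefficient $L$ may be too rough to estimate.

For $r>0$, let $\mathcal H(r)$ be the Hölder ball on $[0,1]^d$ with smoothness $dr$ and a fixed radius $M\ge2$. Let $\mathcal H(0)$ consist of the measurable functions bounded by $M$.

**Assumption 2.1.** For constants $0<c_0<1/2$, $r_b>0$ and $r_h\ge0$:

1. $|Y_i(0)|\le1$, $|Y_i(1)|\le 1$ and $c_0\le\pi\le1-c_0$.
2. $X_i$ has a density $p$ with $1/M\le p\le M$.
3. $\pi\in\mathcal H(r_b)$.
4. $f\in\mathcal H(r_h)$.
5. $p\in\mathcal H(r_b)$.

Let $\mathcal P$ be the class of laws satisfying Assumption 2.1. Condition 4 is vacuous when $r_h=0$. We say that the rate $n^{-\gamma}$ *cannot be improved* over a class $\mathcal Q$ if, for every $\eta>0$,
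$$
\liminf_{n\to\infty}\ \inf_{\hat\mu}\ \sup_{P\in\mathcal Q}\ \mathbb P\big(|\hat\mu-\mu|\ge n^{-\gamma-\eta}\big)\ge\tfrac12 ,
$$
where the infimum is over all estimators.

**Theorem 2.1 (Lower Bound with a Known Balancing Function).** *Let $r_l\ge0$ and $4r_b+2r_l<1$. Consider the laws in $\mathcal P$ for which $X_i$ is uniform, $f\equiv0$ and $L\in\mathcal H(r_l)$. Over this class the rate $n^{-\rho_*}$ cannot be improved, where*
$$
\rho_*=\frac{3r_b+2r_l}{1+2r_b+2r_l}.
$$

Taking $r_l=0$ gives the third term of (1.2). The exponent $\rho_*$ stays below the classical value $4r_b/(1+4r_b)$ for all $r_l<r_b(1-4r_b)/2$. The loss therefore also occurs for Hölder continuous treatment effects.

The exponent has a heuristic explanation. Take two components of $\pi$ that vary on grids with $D$ and $D'$ cells. If $L$ is aligned with their product, they contribute $(DD')^{-r_b}$ to the mean of the last term in (2.1). Triples of nearby units measure this contribution with standard error $(DD'/n^3)^{1/2}$. The two quantities are equal at $n^{-3r_b/(1+2r_b)}$.

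This argument does not yield a proof, because of the identity
$$
L(X_i)=\mathbb E\big[\{4T_i-1-2\pi(X_i)\}\{Y_i-f(X_i)\}\mid X_i\big].
$$
When $f$ is known, it shows that *pairs* of nearby units also reveal the contribution. Our prior removes this signal by giving each component two partners, with opposite signs. The components are arranged in a cycle of odd length. The signs then cancel at every component but one, and that component is too fine for pairs to resolve.

**Corollary 2.1.** *The rate $n^{-\rho}$, with $\rho$ as in (1.2), cannot be improved over $\mathcal P$, even if $X_i$ is known to be uniform.*

We next replace $f$ by a general summary $F=\lambda_1(\pi)\mu_1+\lambda_0(\pi)\mu_0$, where $\lambda_0$ and $\lambda_1$ are infinitely differentiable functions on $(0,1)$.

**Theorem 2.2 (Uniqueness of the Optimal Balancing Function).** *Suppose that*
$$
p_*\lambda_1(p_*)\ne(1-p_*)\lambda_0(p_*)\quad\text{for some }p_*\in(c_0,1-c_0). \tag{2.2}
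$$
*Consider the laws that satisfy Conditions 1 and 3, have uniform covariates, and make $F$ an unknown constant in $[-1,1]$. Over this class the rate $n^{-\rho_0}$ cannot be improved, where $\rho_0=\min\{1/2,\ 2r_b/(1+2r_b)\}$.*

Condition (2.2) fails only when $F$ is $f$ multiplied by a function of $\pi$. The exponent $\rho_0$ is the value of (1.2) at $r_h=0$, where the outcomes are merely bounded.

## 3 A Third-Order Weighting Methodology

We now construct an estimator that matches these bounds. By (2.1), weights based on a fine projection of the propensity score have small bias. The projection is too noisy to estimate and then invert. We therefore expand the inverse around a pilot estimate and estimate the linear and quadratic terms almost without bias.

The method has two versions. Let $\nu$ be Lebesgue measure in version I and the law of $X_i$ in version II. Let $\vartheta_z$ be the density of $\mathbb P(X_i\in\cdot\,,T_i=z)$ with respect to $\nu$, and put $\vartheta=(\vartheta_0,\vartheta_1)^\top$. In both versions the signed inverse probability weight is $\omega_{T_i}(\vartheta(X_i))$, where
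$$
\omega_z(\theta)=(2z-1)(\theta_0+\theta_1)/\theta_z .
$$

For $k$ a power of $2^d$, divide $[0,1]^d$ into $k$ congruent cubes. Let $V_k$ be the space of functions that are polynomials of degree at most $\lceil dr_b\rceil$ on each cube. Let $\vartheta^{(k)}$ be the $L^2(\nu)$ projection of $\vartheta$ onto $V_k$. We write $\Pi_k$ for the Lebesgue projection onto $V_k$ and $\Pi_k(x,y)$ for its kernel.

Given a subsample, we estimate $\vartheta_z^{(k)}$ as follows. In version I, $\hat\vartheta^{(k)}_z$ is the subsample average of $\Pi_k(\cdot,X_i)1\{T_i=z\}$. In version II, we form $B=\lceil\log^2n\rceil$ disjoint batches of the largest possible common size, with empirical measures $\mathbb P_1,\dots,\mathbb P_B$. We set $\hat\vartheta_z^{(k)}=h_B$, where $h_0=0$ and
$$
h_j=h_{j-1}+M^{-1}\,\mathbb P_j\big[\Pi_k(\cdot,X)\{1(T=z)-h_{j-1}(X)\}\big]. \tag{3.1}
$$

Put $\bar r=r_b+\min(r_b,r_h)$. Let $k_0$ and $\kappa$ be the smallest powers of $2^d$ that are at least $n^{1/(1+2r_b)}$ and $n^{2/(1+2\bar r)}$, respectively. Then $k_0\le\kappa$, and we use the resolutions $k_l=2^{dl}k_0\le\kappa$. Set aside three disjoint subsamples of size $n_1=\lfloor n/\log n\rfloor$, and let $I$ index the remaining units.

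1. On the first subsample, compute a pilot $\tilde\vartheta$. Use $\hat\vartheta^{(k_0)}$ in version I and the least squares regression of $1\{T_i=z\}$ on $V_{k_0}$ in version II. Truncate both coordinates to $[c_0/M,M]$. On each of the $k_0$ cubes, also set $\hat f=(1-\bar T)\bar Y_1+\bar T\bar Y_0$. Here $\bar T$ is the treated fraction, $\bar Y_z$ is the mean outcome in arm $z$, and empty means are zero.

2. On the second subsample, compute $\hat\Delta_0=\hat\vartheta^{(k_0)}-\tilde\vartheta$ and $\hat\Delta_l=\hat\vartheta^{(k_l)}-\hat\vartheta^{(k_{l-1})}$ for $l\ge1$. Compute $\hat\Delta_l'$ in the same way on the third.

3. Form the weights and the estimator
$$
\hat W_z=\omega_z(\tilde\vartheta)+\nabla\omega_z(\tilde\vartheta)^\top\sum_l\hat\Delta_l+\frac12\sum_{k_lk_{l'}\le k_0^3}\hat\Delta_l^\top\,\nabla^2\omega_z(\tilde\vartheta)\,\hat\Delta'_{l'}, \tag{3.2}
$$
$$
\hat\mu=\frac1{|I|}\sum_{i\in I}\hat W_{T_i}(X_i)\{Y_i-\hat f(X_i)\}.
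$$

The estimator is linear in the outcomes, with coefficients that depend only on covariates and treatments. No step requires a consistent estimate of $K$ or $L$.

### 3.1 Theoretical Properties

Define
$$
S_i=\omega_{T_i}(\vartheta(X_i))\{Y_i-f(X_i)\}-\mu .
$$
Substituting $\mu_1=f+\pi L$ and $\mu_0=f-(1-\pi)L$ into the efficient influence function of Hahn (1998) gives exactly $S_i$. Thus $\mathrm{Var}(S_i)=V_{\rm opt}$.

**Theorem 3.1 (Asymptotic Expansion).** *For version I, suppose that Assumption 2.1 holds. For version II, suppose that Conditions 1–4 hold and $\bar r>1/2$. Let $\delta=k_0^{-\min(r_b,r_h,1/d)}$. For all large $n$ there is an event $\mathcal E$ of probability at least $1-1/n$ such that*
$$
\Big\|\Big(\hat\mu-\mu-\frac1{|I|}\sum_{i\in I}S_i\Big)1_{\mathcal E}\Big\|_{L^2}
\le(\log n)^C\Big\{n^{-\frac{2\bar r}{1+2\bar r}}+n^{-\frac{3r_b}{1+2r_b}}+\delta n^{-1/2}\Big\}.
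$$
*The constant $C$ and the required size of $n$ depend only on $d,c_0,M,r_b,r_h$.*

Combined with Section 2, the expansion determines the minimax exponent and the efficiency threshold.

**Corollary 3.1 (Minimax Rate).** *For all $r_b>0$ and $r_h\ge0$,*
$$
\inf_{\hat\mu}\sup_{P\in\mathcal P}\mathbb E|\hat\mu-\mu|=n^{-\rho+o(1)} .
$$
*If Condition 4 is replaced by $F\in\mathcal H(r_h)$ for a summary satisfying (2.2), the minimax risk is $n^{-\rho_0+o(1)}$ for every $r_h$.*

**Corollary 3.2 (Efficiency).** *Suppose that Conditions 1–4 hold with $r_b>1/4$, $r_h>0$ and $r_b+r_h>1/2$. Then version II satisfies*
$$
\hat\mu-\mu=\frac1n\sum_{i=1}^nS_i+o_p(n^{-1/2})
$$
*uniformly over these laws, and $\sqrt n(\hat\mu-\mu)\to_d N(0,V_{\rm opt})$. If $r_b<1/4$ or $r_b+r_h<1/2$, no estimator is uniformly root-$n$ consistent.*

### 3.2 Comparison with Related Results

Suppose that every function assumed smooth, including $\pi$ and $p$, has smoothness $s=dr$. The minimax exponents are as follows.

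| Smooth outcome features | Exponent is $1/2$ when | Exponent otherwise | Source |
|---|---|---|---|
| None, or one summary satisfying (2.2) | $r\ge1/2$ | $2r/(1+2r)$ | Corollary 3.1 |
| $f$ alone | $r\ge1/4$ | $3r/(1+2r)$ | Corollary 3.1 |
| Both $K$ and $L$ | $r\ge1/4$ | $4r/(1+4r)$ | Robins et al. (2009, 2017) |

The closest efficiency result is that of Liu et al. (2017), who also need no smoothness of $p$. Applied to each arm, their condition is $r_b+r_h>1/2$, with $r_h$ referring to both regressions. If $r_b\ge r_h$, smooth regressions give a smooth $f$. Corollary 3.2 then attains their threshold over a strictly larger model. For regressions with no smoothness, their condition would read $r_b>1/2$.

Su et al. (2023) express the efficiency loss of logistic weighting through the approximation error of $f/\{\pi(1-\pi)\}$, for a correctly specified score of growing dimension. For conditional effects, the minimax rate is known to depend on which regression is smooth (Kennedy et al., 2024) and on the smoothness of the design (Hou and Li, 2026). Those two papers assume that $L$ is smooth. Our slow rate arises from a rough $L$ under a known uniform design.

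The quantity $n^{-3s/(2s+d)}$ is familiar as the remainder of a second-order expansion of an integral functional (Birgé and Massart, 1995). For the integral of the cube of a density, it can be improved to the quadratic rate (Kerkyacharian and Picard, 1996). Theorem 2.1 shows that no correction of any order improves the exponent in the present problem.

The ingredients of our estimator come from earlier work. The restriction on products of resolutions in (3.2) is the hyperbolic truncation of Robins et al. (2008, 2017). The use of independent subsamples for the factors of a product follows Newey and Robins (2018). Recursion (3.1) is stochastic gradient descent for least squares, whose mean converges to the population solution (see, e.g., Bach and Moulines, 2013). It plays the role of the Gram matrix corrections of Liu et al. (2017).

## 4 Conclusion

When $r_b>1/4$, smoothness of the optimal balancing function alone gives the classical condition $r_b+r_h>1/2$ for efficient estimation. When $r_b<1/4$, a rough treatment effect prevents every estimator from polynomially improving on the cube of the propensity score rate. No other linear summary of the regressions can take the place of $f$.

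Some questions remain open. We have determined the minimax exponent but not the subpolynomial factors, nor whether efficiency is possible on the boundary in Corollary 3.2. The upper bound for slow rates uses Condition 5, and the estimator is tuned with knowledge of the smoothness. We do not claim that Theorem 2.1 is sharp when $r_l>0$, and we have not studied finite sample performance.

# Supplementary Material

## A Preliminaries

Distances are in the maximum norm, and $n$ is large throughout. Constants do not depend on $n$, but may depend on fixed parameters of a construction.

We compare two mixtures, as in Birgé and Massart (1995) and Robins et al. (2009). Bounded variables with Gaussian moments were used for this purpose by Wang et al. (2008). They were combined with small clusters of design points by Shen et al. (2020).

**Random fields.** Fix a smooth $\varphi$, supported in $(-1,1)^d$, with $\sum_{j\in\mathbb Z^d}\varphi(x-j)^2=1$ for all $x$. Given an integer $N'\ge2$, let $\zeta$ be a bounded symmetric variable whose first $N'$ moments are those of $N(0,1)$. Gauss–Hermite quadrature provides one. A *field of resolution $D$* is
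$$
G(x)=\sum_j\zeta_j\,\varphi(D^{1/d}x-j),
$$
where the $\zeta_j$ are independent copies of $\zeta$.

The field is bounded and symmetric, and its derivatives of order $s$ are $O(D^{s/d})$. Its restrictions to sets more than $2D^{-1/d}$ apart are independent. A polynomial of degree at most $N'$ in the $\zeta_j$ has the expectation it would have for standard normal $\zeta_j$. In particular, the first $N'$ moments of each $G(x)$ are standard normal.

**Two mixtures.** Fix $\eta\in(0,1)$, $N=\lceil2/\eta\rceil$ and $D\ge n^{1+\eta}$. Let $(\pi,\mu_1,\mu_0)$ be random functions with $c_0\le\pi\le1-c_0$ and $|\mu_z|\le1/2$. Assume that their restrictions to sets more than $2D^{-1/d}$ apart are mutually independent.

Let $P^\pm$ be the law with uniform covariates, propensity score $\pi$, and potential outcomes in $\{-1,1\}$ with conditional means $\pm\mu_z$. Write $\pi_1=\pi$ and $\pi_0=1-\pi$. For $z_1,\dots,z_q\in\{0,1\}$ and $A\subseteq\{1,\dots,q\}$, define
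$$
\Gamma(x_1,\dots,x_q)=\mathbb E\Big[\prod_{i=1}^q\pi_{z_i}(x_i)\prod_{i\in A}\mu_{z_i}(x_i)\Big].
$$
Let $\mathcal C_q$ be the set of $q$-tuples of diameter at most $2ND^{-1/d}$.

**Lemma A.1.** *Suppose that $P^+$ and $P^-$ always belong to $\mathcal Q$, and that $|\mathbb E\int L|\ge\epsilon$ with $n^{1/2}\epsilon\to\infty$. Suppose also that*
$$
n^q\int_{\mathcal C_q}\Gamma^2\longrightarrow0 \tag{A.1}
$$
*for all $q\le N$, all $z_1,\dots,z_q$, and all $A$ of odd size. Then*
$$
\liminf_n\ \inf_{\hat\mu}\ \sup_{P\in\mathcal Q}\ \mathbb P(|\hat\mu-\mu|\ge\epsilon/2)\ge1/2 .
$$

*Proof.* Join two sample points if they are within $2D^{-1/d}$ of each other. A component with more than $N$ points contains $N+1$ points of diameter at most $2ND^{-1/d}$. The probability that such a component exists is $O(n^{N+1}D^{-N})=o(1)$.

Condition on covariates for which there is no such component. Under either mixture, the treatments and outcomes are independent across components. On a component with $q$ points, their mass function is
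$$
2^{-q}\,\mathbb E\prod_{i=1}^q\pi_{z_i}(x_i)\{1\pm y_i\mu_{z_i}(x_i)\}\ \ge\ (c_0/4)^q .
$$
The two mass functions differ by $2^{1-q}\sum_{|A|\text{ odd}}\Gamma\prod_{i\in A}y_i$. Their squared Hellinger distance is therefore at most $C\sum_{z_1,\dots,z_q}\sum_{|A|\text{ odd}}\Gamma^2$.

Squared Hellinger distance is subadditive over independent components. Averaging over the covariates and applying (A.1) shows that the total variation distance between the mixtures tends to zero.

Finally, $L$ is bounded and has range of dependence $2D^{-1/d}$, so $\mathrm{Var}(\int L)=O(1/D)=o(\epsilon^2)$. With probability tending to one, the ATE is at least $\epsilon/2$ under one prior and at most $-\epsilon/2$ under the other. Using the sign of $\hat\mu$ as a test between the mixtures gives the claim. ∎

## B Proofs of Results in Section 2

### B.1 Proof of Theorem 2.1

Put
$$
\tau=\frac{1-4r_b-2r_l}{1+2r_b+2r_l}\in(0,1),\qquad\text{so that}\qquad \rho_*=r_b(2+\tau)+r_l(1+\tau)=\frac{1-\tau}2 .
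$$
Fix $0<\eta<\tau/2$. Take $N=\lceil2/\eta\rceil$, $N'=6N$, $D=n^{1+\eta}$, and an odd integer $m>(2N+1)/\eta$.

**Step 1: the prior.** Define
$$
t_a=\frac\tau2\Big\{1+(-1)^a\Big(1-\frac{2a}m\Big)\Big\}\in[0,\tau],\qquad a=0,\dots,m .
$$
Since $m$ is odd, $t_0=t_m=\tau$. We identify $m$ with $0$ and view the indices as the vertices of a cycle. Adjacent vertices satisfy $|t_a+t_{a+1}-\tau|\le1/m$. Taking an alternating sum along a path gives
$$
|t_a+t_b-\tau|\le N/m\quad\text{if $a$ and $b$ are joined by a path of odd length at most }N. \tag{B.1}
$$

Let $G_0,\dots,G_{m-1}$ be independent fields with resolutions $D_a=n^{1+\eta+t_a}$ and coefficients $\zeta_{a,j}$. The finest is $G_0$. For small constants $c,c'>0$, set
$$
\sigma_a=cD_a^{-r_b},\qquad v=\sum_{a=0}^{m-1}\sigma_aG_a,\qquad U_a=\frac{G_a}{\sigma_a},\qquad \ell=D_0^{-r_l},\qquad \epsilon=c'\ell\min_a\sigma_a\sigma_{a+1}.
$$
The prior is given by $f=0$, $\pi=(1+v)/2$ and
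$$
L=\epsilon\Big\{3-3vU_0-\frac{1-v^2}2\sum_{a=0}^{m-1}(-1)^aU_aU_{a+1}\Big\}. \tag{B.2}
$$
Thus $\mu_1=\pi L$ and $\mu_0=-(1-\pi)L$.

For small $c$ we have $\pi\in\mathcal H(r_b)$, and $\pi\to1/2$ uniformly. The function $L/(c'\ell)$ is a polynomial in the $G_a$ with bounded coefficients. It is therefore bounded, and its Hölder norm of order $dr_l$ is $O(D_0^{r_l})$. For small $c'$ it follows that $|L|\le1/2$ and $L\in\mathcal H(r_l)$. Hence $P^+$ and $P^-$ lie in the stated class. Since $2r_b+r_l<1/2$ and $1/m<\eta/2$, we also have $\epsilon\gtrsim n^{-\rho_*-\eta}\gg n^{-1/2}$.

**Step 2: an integration by parts identity.** The moments $\mathbb EL(x)$ and $\Gamma$ involve polynomials of degree at most $6N$. In this step and the next, we may therefore treat the $\zeta_{a,j}$ as standard normal.

Fix $x$ and define
$$
\partial_a=\sigma_a^{-1}\sum_j\varphi(D_a^{1/d}x-j)\frac{\partial}{\partial\zeta_{a,j}},\qquad \mathcal R=\sum_{a=0}^{m-1}(-1)^a\partial_a\partial_{a+1}.
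$$
Let $Z$ be any polynomial in the coefficients. Gaussian integration by parts (Stein, 1981), together with $\partial_aU_{a+1}=0$, gives
$$
\mathbb E[U_a(x)Z]=\mathbb E[\partial_aZ],\qquad \mathbb E[U_a(x)U_{a+1}(x)Z]=\mathbb E[\partial_a\partial_{a+1}Z].
$$
Also $\partial_av(x)=1$ for every $a$. Because $m$ is odd,
$$
\sum_{a=0}^{m-1}(-1)^a=1,\qquad \sum_{a=0}^{m-1}(-1)^a(\partial_a+\partial_{a+1})=2\partial_0 .
$$
Hence $\mathcal R(HZ)=H''Z+2H'\partial_0Z+H\mathcal RZ$ for every polynomial $H$ evaluated at $v=v(x)$.

Write $w=(1-v^2)/2$, and let $h$ be a polynomial in $v$. Apply these formulas to (B.2), with $H=wh$. Since $3h-3(vh)'-(wh)''=h-vh'-wh''$, we obtain
$$
\mathbb E[L(x)\,h\,Z]=\epsilon\,\mathbb E\Big[(h-vh'-wh'')Z-\{3vh+2(wh)'\}\partial_0Z-wh\,\mathcal RZ\Big]. \tag{B.3}
$$
Taking $h=Z=1$ shows that $\mathbb EL(x)=\epsilon$.

On the other hand, $L$ enters $\Gamma$ only through
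$$
\pi_1\mu_1=\tfrac14(1+v)^2L,\qquad \pi_0\mu_0=-\tfrac14(1-v)^2L .
$$
Both $h=(1+v)^2$ and $h=(1-v)^2$ solve $h-vh'-wh''=0$. For these two functions, (B.3) vanishes unless $\partial_0Z\ne0$ or $\mathcal RZ\ne0$.

**Step 3: the support of $\Gamma$.** Let $|A|$ be odd and suppose that $\Gamma(x_1,\dots,x_q)\neq0$. Call a pair $\{i,j\}$ *$t$-close* if $\|x_i-x_j\|\le2n^{-(1+\eta+t)/d}$.

For each $i\in A$, apply (B.3) at $x=x_i$, with $Z$ the product of the factors at the other points. The factor at a point $j\notin A$ is affine in the coefficients, so its second derivatives vanish. By the product rule, one of the following holds:

(a) Some pair $\{i,j\}$ is $\tau$-close.

(b) For some $a$ and some $j\ne j'$, the pairs $\{i,j\}$ and $\{i,j'\}$ are $t_a$-close and $t_{a+1}$-close, respectively.

(c) For some $a$ and some $j\in A\setminus\{i\}$, the pair $\{i,j\}$ is $\max(t_a,t_{a+1})$-close.

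In (c), the exponent is at least $(\tau-1/m)/2$. If (c) holds for every $i\in A$, there are two distinct such pairs, because $|A|$ is odd.

In every case, then, either one pair is $\tau$-close, or two distinct pairs are $t$-close and $t'$-close with $t+t'\ge\tau-1/m$. There are boundedly many choices of pairs and exponents.

Extend the one or two pairs to a spanning tree on $\{1,\dots,q\}$ and integrate along the tree. A $t$-close pair contributes a volume factor $O(n^{-1-\eta-t})$. Within $\mathcal C_q$, each remaining edge contributes $O(n^{-1-\eta})$. Consequently,
$$
n^q\,\mathrm{vol}\big(\mathcal C_q\cap\{\Gamma\ne0\}\big)\lesssim n^{1-\tau-\eta+1/m}. \tag{B.4}
$$

**Step 4: the size of $\Gamma$.** Expand the product defining $\Gamma$ into boundedly many monomials in the $G_a(x_i)$. Up to constants, each factor $v$ supplies one term $\sigma_aG_a$. Apart from its own factors $v$, each factor $L$ supplies one of
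$$
\epsilon,\qquad \epsilon U_0,\qquad \epsilon U_aU_{a+1}.
$$
Written in terms of the fields, these three have coefficients at most $\ell\le1$.

A monomial containing the first choice is $O(\epsilon)=O(\ell\sigma_0\sigma_1)$. For bookkeeping, regard the second choice as $\epsilon U_0U_1\cdot\sigma_1G_1$. This changes neither its coefficient nor the parity of its degree in any field. Each remaining monomial then selects $|A|$ edges $\{a,a+1\}$ of the cycle, with repetition, together with some terms $\sigma_aG_a$.

The number of edges selected an odd number of times is odd and at most $N<m$. These edges form vertex-disjoint paths, and at least one path has odd length. Let $a$ and $b$ be its endpoints. The selected edges contain each of $G_a$ and $G_b$ an odd number of times.

The fields are independent and symmetric. The monomial therefore has mean zero unless it also contains terms $\sigma_aG_a$ and $\sigma_bG_b$, in which case it is $O(\ell\sigma_a\sigma_b)$. By (B.1),
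$$
|\Gamma|\lesssim n^{-r_l(1+\tau)-r_b(2+\tau-N/m)}\le n^{-\rho_*+N/m}. \tag{B.5}
$$

**Step 5: conclusion.** Since $2\rho_*=1-\tau$, bounds (B.4) and (B.5) give
$$
n^q\int_{\mathcal C_q}\Gamma^2\lesssim n^{-\eta+(2N+1)/m}\longrightarrow0 .
$$
Lemma A.1 applies with $\epsilon\gtrsim n^{-\rho_*-\eta}$. As $\eta$ can be arbitrarily small, the theorem follows. ∎

### B.2 Proof of Corollary 2.1

For the exponent $1/2$, compare the two laws with $\pi=1/2$ and binary outcomes of means $\mu_1=-\mu_0=\pm n^{-1/2-\eta}$. The Kullback–Leibler divergence between the two samples is $O(n^{-2\eta})$. The third term of (1.2) is below $1/2$ only if $r_b<1/4$, and then Theorem 2.1 applies with $r_l=0$.

The second term is the bound of Robins et al. (2009). We verify it in our parametrization with a uniform design. Suppose that $r_b+r_h<1/2$, and let $G$ have resolution $D=n^{2/(1+2r_b+2r_h)+\eta}$. Put $\sigma=cD^{-r_b}$, $\sigma'=cD^{-r_h}$ and
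$$
\pi=\tfrac12+\sigma G,\qquad f=\sigma'G,\qquad L=-\frac{\sigma\sigma'}{1/4+\sigma^2}.
$$
For small $c$, both $P^+$ and $P^-$ lie in $\mathcal P$. Direct calculation gives $\mathbb E[\pi_z(x)\mu_z(x)]=0$ for $z=0,1$, so (A.1) holds for $q=1$.

For $q\ge2$, note that $\pi_z=1/2+O(\sigma)$ and $\mu_z=\sigma'\{G+O(\sigma)\}$. Symmetry of $G$ then gives $\Gamma=O(\sigma\sigma')$ when $|A|$ is odd. The left side of (A.1) is $O\{(\sigma\sigma')^2n^2/D\}=o(1)$. Lemma A.1, with $\epsilon\asymp\sigma\sigma'$ and small $\eta$, completes the proof. ∎

### B.3 Proof of Theorem 2.2

The two-point argument above gives the exponent $1/2$, so suppose that $r_b<1/2$. Let $G$ have resolution $D=n^{2/(1+2r_b)+\eta}$, with $N'\ge1/r_b$. Put $\sigma=cD^{-r_b}$ and $\pi=p_*+\sigma G$. For constants $\alpha$ and $\beta$, define
$$
\begin{pmatrix}\mu_1\\ \mu_0\end{pmatrix}
=(cG+\alpha)\begin{pmatrix}\lambda_0(\pi)\\-\lambda_1(\pi)\end{pmatrix}
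+\frac{\beta}{\lambda_0(\pi)^2+\lambda_1(\pi)^2}\begin{pmatrix}\lambda_1(\pi)\\ \lambda_0(\pi)\end{pmatrix}.
$$
The denominator is positive by (2.2), and $F\equiv\beta$.

Choose $(\alpha,\beta)$ to solve $\mathbb E[\pi_1\mu_1]=\mathbb E[\pi_0\mu_0]=0$ when $G$ is replaced by the single variable $\zeta$. This is a linear system with bounded coefficients. Its determinant tends to $p_*(1-p_*)$ and its right side is $O(\sigma)$. Hence $\alpha,\beta=O(\sigma)$, and for small $c$ both $P^+$ and $P^-$ lie in the stated class.

The first $N'$ moments of $G(x)$ and $\zeta$ agree. Taylor expansion in $\sigma$ therefore gives $\mathbb E[\pi_z(x)\mu_z(x)]=O(\sigma^{N'})=O(1/n)$, uniformly in $x$. This proves (A.1) for $q=1$. Solving these two relations for $\mathbb E\mu_1(x)$ and $\mathbb E\mu_0(x)$ yields
$$
\mathbb EL(x)=c\sigma\Big\{\frac{\lambda_1(p_*)}{1-p_*}-\frac{\lambda_0(p_*)}{p_*}\Big\}+O(\sigma^2+1/n).
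$$
The leading coefficient is nonzero by (2.2).

For $q\ge2$, replacing $(\pi,\alpha,\beta)$ by $(p_*,0,0)$ changes $\Gamma$ by $O(\sigma)$. What remains is a multiple of an odd moment of $G$, which is zero. The left side of (A.1) is thus $O(\sigma^2n^2/D)=o(1)$. Apply Lemma A.1 with $\epsilon\asymp\sigma$ and small $\eta$. ∎

## C Proofs of Results in Section 3

In this section $\lesssim$ also hides powers of $\log n$. We write $P_X$ for the law of $X_i$ and put $\xi=k_0^{-r_b}$, so that $\xi^2\asymp k_0/n$.

For polynomials of fixed degree on a cube, the maximum norm and the root mean square norm are equivalent, with constants independent of the size of the cube. By Condition 2, the $L^2(\nu)$ projections onto $V_k$ are therefore uniformly bounded in maximum norm. In each version $\vartheta$ has smoothness $dr_b$, so
$$
\|\vartheta^{(k)}-\vartheta\|_\infty\le Ck^{-r_b}. \tag{C.1}
$$

**Lemma C.1.** *Under the conditions of Theorem 3.1, for all $k\le\kappa$, all $x$ and $z$, and every fixed square integrable $g$,*
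$$
|\mathbb E\hat\vartheta_z^{(k)}(x)-\vartheta_z^{(k)}(x)|\le n^{-2},\qquad
\mathrm{Var}\,\hat\vartheta_z^{(k)}(x)\lesssim\frac kn,\qquad
\mathrm{Var}\int g\,\hat\vartheta_z^{(k)}dP_X\lesssim\frac{\|g\|_2^2}n .
$$

*Proof.* Version I is unbiased. The second bound follows from $\int\Pi_k(x,y)^2dy\le Ck$. The third holds because the integral is the subsample average of $1\{T_i=z\}\Pi_k(pg)(X_i)$.

In version II, let $n_2$ be the batch size. Since $\bar r>1/2$, we have $\kappa/n_2\to0$. Define $\mathcal Bh=h-M^{-1}\Pi_k(ph)$ on $V_k$. This operator is self-adjoint for Lebesgue measure, acts separately on each cube, and has norm at most $1-M^{-2}$. The normal equations for $\vartheta_z^{(k)}$ turn (3.1) into
$$
h_j-\vartheta_z^{(k)}=\mathcal B(h_{j-1}-\vartheta_z^{(k)})+e_j ,
$$
where the $e_j$ are martingale differences. The bias of $h_B$ is $-\mathcal B^B\vartheta_z^{(k)}$, which gives the first bound.

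Fix a cube, and let $a_j$ be the expected mean square of $h_j-\vartheta_z^{(k)}$ on it. Then
$$
a_j\le(1-M^{-2})^2a_{j-1}+C(k/n_2)(1+a_{j-1}).
$$
Hence the $a_j$ are bounded and $a_B\lesssim k/n$. Norm equivalence gives the second bound, and also $\mathbb Eh_j(x)^2\le C$ for all $j$ and $x$.

Finally, let $g_j=\mathcal B^{B-j}\Pi_k(pg)$, so that $\|g_j\|_2\le M\|g\|_2$. The centered integral equals $\sum_j\int g_je_j\,dx$. Its $j$th term is the conditionally centered batch average of $M^{-1}g_j(X)\{1(T=z)-h_{j-1}(X)\}$. These $B$ terms are orthogonal, and each has second moment at most $C\|g\|_2^2/n_2$. ∎

### C.1 Proof of Theorem 3.1

**The pilots.** On each of the $k_0$ cubes, the pilots depend on boundedly many averages of bounded variables supported on that cube. Multiply these averages by $k_0$. By Bernstein's inequality and a union bound, all of them are within $C(k_0\log n/n_1)^{1/2}\lesssim\xi$ of their means, on an event $\mathcal E$ of probability at least $1-1/n$. After this scaling, the population Gram matrices and the population denominators in $\hat f$ are uniformly nonsingular.

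On $\mathcal E$, bound (C.1) now gives $\|\tilde\vartheta-\vartheta\|_\infty\lesssim\xi$. Both $\pi$ and $f$ vary by $O(\delta)$ on a cube. Thus $\bar Y_z$ is within $\lesssim\delta$ of the $P_X$-mean of $\mu_z$ on the cube, and $\hat f$ is within $\lesssim\delta$ of the corresponding mean of $f$. It follows that $\|\hat f-f\|_\infty\lesssim\delta$.

From here on, condition on a first subsample in $\mathcal E$. By (C.1) and Lemma C.1,
$$
|\mathbb E\hat\Delta_l(x)|\lesssim k_l^{-r_b},\qquad \mathbb E|\hat\Delta_l(x)|^2\lesssim k_l/n . \tag{C.2}
$$
The same bounds hold for the independent copies $\hat\Delta'_l$. There are $O(\log n)$ values of $l$. The functions $\vartheta$, $\tilde\vartheta$ and $\vartheta^{(\kappa)}$ take values in a fixed compact rectangle in $(0,\infty)^2$, on which the derivatives of $\omega_z$ are bounded.

Define
$$
\Psi(x,\theta)=\mathbb E[\omega_T(\theta)\{Y-\hat f(x)\}\mid X=x].
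$$
Applying (2.1) with $q=\theta_1/(\theta_0+\theta_1)$ gives $\Psi(x,\vartheta(x))=L(x)$ and
$$
\nabla\Psi(\cdot,\vartheta)=\frac{f-\hat f}{\vartheta_0+\vartheta_1}\Big(\frac1{1-\pi},\,-\frac1\pi\Big)^\top. \tag{C.3}
$$
The gradient does not involve $L$. Let $\Theta$ be the conditional mean of $\hat\mu$ given all three subsamples. We bound its bias, its variance, and the fluctuation of $\hat\mu$ around it.

**The bias of $\Theta$.** By (C.2), each pair $(l,l')$ omitted from (3.2) would contribute $\lesssim(k_lk_{l'})^{-r_b}\le\xi^3$ to the mean of the weight. Independence, Lemma C.1 and Taylor's theorem therefore give
$$
\|\mathbb E\hat W_z-\omega_z(\vartheta^{(\kappa)})\|_\infty\lesssim\xi^3 .
$$
Thus $\mathbb E\Theta$ is within $\lesssim\xi^3$ of $\int\Psi(x,\vartheta^{(\kappa)}(x))\,dP_X$. Since $dP_X=(\vartheta_0+\vartheta_1)d\nu$, equations (C.1) and (C.3) show that this integral equals
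$$
\mu+\int(f-\hat f)\Big\{\frac{\vartheta_0^{(\kappa)}-\vartheta_0}{1-\pi}-\frac{\vartheta_1^{(\kappa)}-\vartheta_1}{\pi}\Big\}d\nu+O(\kappa^{-2r_b}).
$$
The function $\hat f$ is bounded and constant on each of the $\kappa$ cubes. Hence $(f-\hat f)/\pi$ and $(f-\hat f)/(1-\pi)$ are uniformly within $C\kappa^{-\min(r_b,r_h)}$ of elements of $V_\kappa$. The projection errors are orthogonal to $V_\kappa$ in $L^2(\nu)$, so
$$
|\mathbb E\Theta-\mu|\lesssim\kappa^{-\bar r}+\xi^3. \tag{C.4}
$$

**The variance of $\Theta$.** Up to an additive constant, the linear part of $\Theta$ is $\int\nabla\Psi(\cdot,\tilde\vartheta)^\top\hat\vartheta^{(\kappa)}dP_X$. By (C.3), $|\nabla\Psi(\cdot,\tilde\vartheta)|\lesssim\delta+\xi\lesssim\delta$. Lemma C.1 shows that this part has variance $\lesssim\delta^2/n$.

Each bilinear term is a multiple of $\int\hat\Delta_l^\top\nabla^2\Psi(\cdot,\tilde\vartheta)\hat\Delta'_{l'}\,dP_X$. Condition on $\hat\Delta'_{l'}$ and apply Lemma C.1 twice. The expected conditional variance is $\lesssim\mathbb E\|\hat\Delta'_{l'}\|_2^2/n$, and the variance of the conditional mean is $\lesssim\|\mathbb E\hat\Delta_l\|_2^2/n$. By (C.2), both are $\lesssim\kappa/n^2$. Therefore
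$$
\mathrm{Var}\,\Theta\lesssim\delta^2/n+\kappa/n^2. \tag{C.5}
$$

**The main sample.** By (C.2), independence and the restriction $k_lk_{l'}\le k_0^3$,
$$
\mathbb E\{\hat W_z(x)-\omega_z(\vartheta(x))\}^2\lesssim\kappa/n+k_0^3/n^2 .
$$
Given the three subsamples, $\hat\mu-\Theta-|I|^{-1}\sum_{i\in I}S_i$ is the centered average of the independent variables
$$
\{\hat W_{T_i}-\omega_{T_i}(\vartheta)\}(Y_i-\hat f)+\omega_{T_i}(\vartheta)(f-\hat f),
$$
with the functions evaluated at $X_i$. Its second moment is therefore
$$
\lesssim\kappa/n^2+k_0^3/n^3+\delta^2/n. \tag{C.6}
$$

Finally, $\kappa^{-\bar r}\asymp\kappa^{1/2}/n\asymp n^{-2\bar r/(1+2\bar r)}$ and $(k_0/n)^{3/2}\asymp\xi^3\asymp n^{-3r_b/(1+2r_b)}$. Combining (C.4)–(C.6) proves the theorem. ∎

### C.2 Proofs of Corollaries 3.1 and 3.2

For Corollary 3.1, truncate version I to $[-2,2]$. The complement of $\mathcal E$ contributes $O(1/n)$ to the risk, and the average of the $S_i$ contributes $O(n^{-1/2})$. Theorem 3.1 gives an upper bound with exponent
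$$
\min\Big\{\frac12,\ \frac{2\bar r}{1+2\bar r},\ \frac{3r_b}{1+2r_b}\Big\}.
$$
This equals $\rho$ if $r_h\le r_b$. It also equals $\rho$ if $r_h>r_b$, because
$$
\frac{4r_b}{1+4r_b}\ge\min\Big\{\frac12,\ \frac{3r_b}{1+2r_b}\Big\}.
$$
Corollary 2.1 supplies the lower bound. For a summary satisfying (2.2), use the upper bound with $r_h=0$ and the lower bound of Theorem 2.2.

Under the conditions of Corollary 3.2, we have $\bar r>1/2$ and $3r_b/(1+2r_b)>1/2$, and $\delta$ decays polynomially. The remainder in Theorem 3.1 is thus $o(n^{-1/2})$. Since $|I|/n\to1$, the averages of $S_i$ over $I$ and over the full sample differ by $o(n^{-1/2})$ in $L^2$. The expansion follows, and the central limit theorem gives the normal limit. If $r_b<1/4$ or $r_b+r_h<1/2$, then $\rho<1/2$, and Corollary 2.1 gives the final statement. ∎
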